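# Strengthened Knapsack Cover Inequalities with Integrality Gap 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knapsack cover inequalities of Carr and co-authors give an integrality gap of 2 for the 0-1 minimum knapsack problem with non-negative costs. Letchford and Souli strengthened them by lifting. We show that lifting alone leaves the gap at 2, even if all mixed-integer rounding inequalities of the constraint are added. On the other hand, if the coefficients of the rounding inequalities are capped at their right-hand sides, the gap falls to exactly 4/3. For the maximum knapsack problem, with non-negative profits and no oversized items, the first lifting procedure of Letchford and Souli already gives a gap of exactly 3/2.

**Keywords:** knapsack problems; knapsack cover inequalities; mixed-integer rounding; integrality gaps

## 1 Introduction

Let $a_1,\dots,a_n$ and $d$ be positive integers with $d\le\sum_\ell a_\ell$, and let

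$$P^{\ge}=\operatorname{conv}\{x\in\{0,1\}^n: a^Tx\ge d\}.$$

The *minimum knapsack problem* is to minimise $c^Tx$ over $P^\ge$, where $c\ge0$. Setting $z_\ell=1-x_\ell$ gives the constraint $a^Tz\le b$, with $b=\sum_\ell a_\ell-d$. The *maximum knapsack problem* is to maximise $c^Tz$ subject to it, and there we always assume that $a_\ell\le b$ for all $\ell$. The *gap* of a family of valid inequalities is the worst-case ratio between the integer optimum and the bound obtained by adding the family to the LP relaxation, taken so as to be at least 1.

Many families of knapsack inequalities are known (e.g., [2, 8, 15, 18, 19]), but few come with a guarantee. For minimisation, the benchmark is the gap of 2 given by the *knapsack cover* inequalities (KCIs) [8]. Faenza *et al.* [11] raised the question of finding a well-behaved family that does better. As far as we know, no closed-form family in the original variables has been shown to do so for general costs.

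Natural candidates are the lifted KCIs of Letchford and Souli [15] and, more generally, the *mixed-integer rounding* (MIR) inequalities. We show that these succeed once one more step is added: each coefficient is *capped* at the right-hand side. We determine the following gaps exactly.

| Family | Minimisation | Maximisation |
|---|---|---|
| MIR-lifted KCIs [15] | 2 | 3/2 |
| All MIR inequalities | 2 | 3/2 |
| All capped MIR inequalities | **4/3** | 3/2 |

The main result is the entry 4/3. Rounding and capping are both standard linear-time operations, so what is new is the guarantee.

Section 2 covers earlier work. Sections 3 and 4 treat minimisation and maximisation, respectively, and Section 5 lists some open questions.

We write $N=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. For $W\subseteq N$, a vector $\alpha$ and a function $g$, we write $\alpha(W)=\sum_{\ell\in W}\alpha_\ell$ and $g(W)=\sum_{\ell\in W}g(a_\ell)$. We say that $W$ *reaches* $e$ if $a(W)\ge e$, and that it is *feasible* if it reaches $d$.

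## 2 Literature Review

We recall KCIs in Subsection 2.1, rounding in Subsection 2.2, lifted KCIs in Subsection 2.3, and known guarantees in Subsection 2.4.

### 2.1 Knapsack cover inequalities

If $\alpha^Tx\ge\beta$ is valid for $P^\ge$, with $\alpha\ge0$ and $\beta>0$, then each $\alpha_\ell$ can be replaced with $\min\{\alpha_\ell,\beta\}$ [10]. This is what we call capping. For $S\subseteq N$, let $d^-=d-a(S)$. When $d^->0$, the KCI [8] is

$$\sum_{\ell\notin S}\min\{a_\ell/d^-,1\}\,x_\ell\ge1. \tag{1}$$

### 2.2 Mixed-integer rounding

Take any $S\subseteq N$ and any *divisor* $\delta>0$. Write $d^-=(k-1)\delta+r$, with $k\in\mathbb Z$ and $0<r\le\delta$, and let

$$f(u)=\lfloor u/\delta\rfloor+\min\{1,(u\bmod\delta)/r\}.$$

The (complemented) MIR inequality [16, 17]

$$\sum_{\ell\notin S}f(a_\ell)x_\ell\ge k+\sum_{\ell\in S}\gamma_\ell(1-x_\ell) \tag{2}$$

is valid whenever $0\le\gamma_\ell\le-f(-a_\ell)$ for all $\ell\in S$. The function $f$ is non-decreasing, and $f(u)\le u/r$ for $u\ge0$. Also,

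$$-f(-u)=(u-\delta+r)^+/r\ \text{ for } 0\le u\le\delta,\qquad -f(-u)\ge1\ \text{ for } u\ge\delta. \tag{3}$$

An inequality is a *split cut* [9] if, for some integral $(\pi,\pi_0)$, it holds at every point $x$ of the LP relaxation with $\pi^Tx\notin(\pi_0,\pi_0+1)$. We say that such points *avoid the split*. If the $\pi$-values of two points differ by at least 1, then one of them avoids the split. Every inequality (2) is a split cut [17], and its coefficients are non-negative when it is written as $\alpha^Tx\ge\beta$.

### 2.3 Lifted knapsack cover inequalities

A *lifted KCI* [15] is a valid inequality obtained by adding $\sum_{\ell\in S}\gamma_\ell(1-x_\ell)$, with $\gamma\ge0$, to the right-hand side of (1). Two procedures for choosing $\gamma$ appear in [15]. The first gives (2) with $\delta=\max_{\ell\notin S}a_\ell\ge d^->0$ and $\gamma_\ell=-f(-a_\ell)$. We call the result an *MIR-lifted KCI*. (If $\delta=d^-$, it is just the knapsack constraint.) The second procedure uses a stronger superadditive function.

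### 2.4 Known guarantees

The worst-case comparison of families of inequalities was developed by Goemans [13]. For minimisation, Faenza *et al.* [11] proved that the gap remains 2 when all inequalities of bounded pitch are added to the KCIs. They also showed that any fixed number of Chvátal-Gomory rounds leaves an unbounded gap, and they obtained 3/2 in the special case $c=a$. Bodur *et al.* [7] gave factor-2 results for aggregation cuts.

With additional variables, one can achieve $1+\epsilon$ for maximisation [5]. For minimisation, one can achieve $2+\epsilon$ in quasi-polynomial size [4], or $1+\epsilon$ with a formulation that depends on $c$ [6]. These results do not bound the strength of the cuts considered here.

Computational studies of knapsack cuts include [12, 14]. In [12], general knapsack cuts were found to add little to MIR cuts. A different way of strengthening MIR inequalities is given in [1].

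## 3 The Minimum Knapsack Problem

Subsection 3.1 shows why capping is needed, and Subsection 3.2 states the main theorem. The proof takes up Subsections 3.3 to 3.5. Subsection 3.6 gives the matching lower bound.

### 3.1 Motivation

A single very heavy item can neutralise both lifting and rounding.

**Proposition 1** *The family consisting of all lifted KCIs and all split cuts with non-negative coefficients has gap 2.*

**Proof.** The upper bound follows from [8]. For the lower bound, let $M\ge3$ and $d=M+1$. Take $M$ items of weight $M$ and cost 1, and an item $n=M+1$ of weight $M^3$ and cost 2. The optimum is 2. Let $x^*_n=1/M$ and $x^*_\ell=(1+1/M)/(M-1)$ for $\ell<n$. The cost of $x^*$ tends to 1 as $M$ grows.

The KCIs have $S=\emptyset$ or $S=\{\ell\}$ with $\ell<n$, and $x^*$ satisfies them. Evaluating a lifted KCI at the feasible set $\{n\}$ shows that $\gamma=0$.

Now let $\alpha^Tx\ge\beta$ be a split cut, with $0\le\alpha_1\le\dots\le\alpha_M$ and $\alpha_n\ge0$. We find an LP point $y$ that avoids the split, is supported on $\{1,2,n\}$, and has $u=y_1+y_2\le1+1/M$ and $y_n\le1/M$.

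- If $\pi_1\ne\pi_2$, take $y_n=1/M$ and a suitable $(y_1,y_2)\in\{(1,0),(0,1)\}$.
- Otherwise, if $\pi_1=0$ or $|\pi_n|\ge M$, take $u=1+1/M$ and a suitable $y_n\in\{0,1/M\}$.
- In the remaining case, take $y_n=1/M^2$ and $u=1-\pi_n/(\pi_1M^2)$. Then $\pi^Ty=\pi_1$ and $a^Ty\ge2M-1\ge d$.

Hence $\beta\le(1+1/M)\alpha_2+\alpha_n/M\le\alpha^Tx^*$. □

### 3.2 Capped MIR inequalities

Write (2) as $\alpha^Tx\ge\beta$, where $\beta=k+\gamma(S)$. If $\beta>0$, capping yields a *capped MIR inequality* (CMI). We call a CMI *basic* if $d^->0$, $\beta\le3$, and $\gamma$ is either zero or a unit vector. The KCIs are basic CMIs, with $\delta=d^-$ and $\gamma=0$.

**Example 1:** In the instance above, $S=\emptyset$ and $\delta=M$ give $x_1+\dots+x_M+M^2x_n\ge2$. Capping gives $x_1+\dots+x_M+2x_n\ge2$, which closes the whole gap. □

**Theorem 1** *If $x^*\in\mathbb R^n_+$ satisfies all basic CMIs, then for every $c\ge0$,*

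$$c^Tx^*\ge\tfrac34\min\{c^Tx:x\in P^\ge\}.$$

Since the family does not depend on $c$, the theorem can be applied row by row.

**Corollary 1** *Consider a feasible 0-1 program $\min\{c^Tx:Ax\ge \mathbf d\}$ with non-negative integer data. The LP bound given by the basic CMIs of the rows is at least 3/4 of the bound given by the intersection of the knapsack polytopes of the rows.*

**Proof.** Let $x^*$ satisfy these CMIs. By Theorem 1 and the separation theorem, $\frac43x^*$ dominates a point of each row's polytope. These polytopes are upward closed within the unit cube. So they all contain the point with components $\min\{1,\frac43x^*_\ell\}$. □

### 3.3 A reduction to optimal sets

Given $c$, a *certificate* is a non-negative combination $\alpha^Tx\ge\beta$ of basic CMIs, with $\beta>0$, such that $\alpha(T)\le\frac43\beta$ for every *optimal* feasible set $T$. Only optimal sets matter here, which will allow us to use exchange arguments.

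**Proposition 2** *If the optimal cost is 1 and $0<c_\ell<3/4$ for all $\ell$, then a certificate exists.*

We first deduce the theorem. The last step is in the spirit of the local-ratio method [3].

**Proof of Theorem 1.** Take a counter-example $(a,d,x^*)$ with $n$ minimum. Choose $c$ to minimise $v=c^Tx^*$, subject to $c\ge0$ and $c(T)\ge1$ for all feasible $T$. Then $v<3/4$, and by scaling we can assume that the optimal cost is 1.

Suppose that $c_\ell=0$. Then $a_\ell<d$. Delete $\ell$ and reduce $d$ by $a_\ell$. Each basic CMI of the new instance is one of the old instance, with $\ell\in S$ and $\gamma_\ell=0$. This gives a smaller counter-example.

Suppose that $c_\ell\ge3/4$. Then $x^*_\ell<1$. The set $N\setminus\{\ell\}$ is feasible, since otherwise $x_\ell\ge1$ would be a KCI. Delete $\ell$ and keep $d$. Each basic CMI of the new instance extends to one of the old instance, with $\ell\notin S$, and capping ensures that $\alpha_\ell\le\beta$. So the restriction of $x^*/(1-x^*_\ell)$ satisfies all basic CMIs of the new instance. By minimality, $v\ge c_\ell x^*_\ell+\frac34(1-x^*_\ell)\ge\frac34$, a contradiction.

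Proposition 2 now gives a certificate $\alpha^Tx\ge\beta$. For small $\epsilon>0$, the vector

$$c'=\frac{c-\epsilon\alpha}{1-4\epsilon\beta/3}$$

is non-negative, and $c'(T)\ge1$ for all feasible $T$. But $v<3/4$ implies that $c'^Tx^*\le(v-\epsilon\beta)/(1-4\epsilon\beta/3)<v$, contrary to the choice of $c$. □

Until the end of Subsection 3.5, we assume the hypotheses of Proposition 2. Thus $a_\ell<d$ for all $\ell$, and every optimal set is a minimal feasible set.

If $W$ is a minimal set reaching $e$, then each of its items weighs more than $a(W)-e$. We use this repeatedly, along with the next lemma, in which $\phi_r(u)=\min\{1,u/r\}$.

**Lemma 1** *Let $e,e_1,\dots,e_m\in(0,r]$ and $X\subseteq N$.*

1. *A minimal set $W$ reaching $e$ is a singleton or has $a(W)<2e$. Hence $\phi_r(W)<1+e/r$, and $\phi_r(W)\le1$ if $e\le r/2$.*
2. *If $\phi_r(X)>m+(e_1+\dots+e_m)/r$, then $X$ contains disjoint sets reaching $e_1,\dots,e_m$, with at least one item to spare.*
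3. *If $\phi_e(X)\ge2m-1$, then $X$ contains $m$ disjoint sets reaching $e$.*

**Proof.** If $|W|\ge2$, split $W$ into two non-empty parts. Each weighs less than $e$, which gives part 1. For parts 2 and 3, note that any set with $\phi_r$-value at least $e/r$ reaches $e$. Remove minimal sets one at a time, and apply part 1. □

### 3.4 Varying the divisor

For $0<r\le d/3$, take $S=\emptyset$ and $\delta=(d-r)/2$. This gives the basic CMI $\sum_\ell f(a_\ell)x_\ell\ge3$, where

$$f(u)=\phi_r(u)+\phi_r\big((u-\delta)^+\big)+\phi_r\big((u-2\delta)^+\big)\qquad(0\le u\le d).$$

Call an optimal set $T$ *bad* if $f(T)>4$. If some $r$ has no bad set, this CMI is a certificate. Call an item *small* if $a_\ell\le\delta$, *medium* if $\delta<a_\ell\le2\delta$, and *large* otherwise.

**Lemma 2** *A bad set $T$ is of one of two kinds.*

- *Short: $T$ is a triple, or a pair containing a large item, and $a(T)-d>\delta$. This requires $r>1$.*
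- *Long: $|T|\ge4$, and $T$ has no large item and at most one medium item. This requires $r<d/3$.*

**Proof.** If $T$ has no large item and at most one medium item, then $f(T)\le|T|+1$, so $|T|\ge4$. Minimality then gives $a(T)<4d/3$. When $r=d/3$ we have $f(u)=3u/d$, so $T$ is not bad.

Otherwise, let $K\subseteq T$ consist of one large item or two medium items, and let $e=d-a(K)<r$. If $e\le0$, then $T$ consists of two medium items, and $f(T)\le4$. So $e$ is a positive integer, and $r>1$. We have

$$f(K)\le2+(a(K)-2\delta)/r=3-e/r,$$

and therefore $f(T\setminus K)>1+e/r>2e/r$. Now $T\setminus K$ is a minimal set reaching $e$, so by Lemma 1 it is a single item $p$. Since $f(\delta+e)=1+e/r$, we get $a(T)-d=a_p-e>\delta$. □

For fixed $T$, the value $f(T)$ is continuous in $r$. So the values of $r$ with a bad set of size at most 3 form a relatively open subset of $(0,d/3]$, as do those with a bad set of size at least 4. By Lemma 2, neither subset is the whole interval. The interval is connected, so either some $r$ lies in neither subset, and we are done, or some $r$ lies in both.

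We can therefore fix an $r$ with a short bad set $T_1$ and a long bad set $T_2$. Let $X$ be the set of small items in $T_2$.

**Lemma 3** *We have $T_1=\{i,j\}$, where $d-a_j<r$, $a_i>d/2$ and $1/4<c_i<1/2$. Moreover,*

$$T_2=X\cup\{i\}\text{ and }\phi_r(X)>2,\qquad\text{or}\qquad T_2=X\text{ and }\phi_r(X)>4. \tag{4}$$

**Proof.** For $p\in T_1$, let $t_p=d-a(T_1\setminus\{p\})>0$. Lemma 2 gives $a_p>\delta+t_p$, so $T_1$ is disjoint from $X$. As $T_1$ is optimal, every subset of $X$ reaching $t_p$ costs at least $c_p$.

We claim that if $p\in T_1$ and $t_p<r$, then $T_2$ has no medium item $q\neq p$. Suppose that it has one. Then $\phi_r(X)>2$, so $X$ contains a minimal set $W$ reaching $t_p$, and one further item. Remove these from $T_2$, and call the remainder $Z$. Since $q\in Z$,

$$2-t_p/r<f(Z)\le1+(a(Z)-\delta)/r.$$

Thus $a(Z)>\delta+r-t_p>d-a_p$. As $p\notin T_2$, the set $Z\cup\{p\}$ is feasible. It costs at most $c(Z)+c(W)<1$, which proves the claim.

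Suppose that $|T_1|=3$. Then $\sum_p t_p=3d-2a(T_1)<d-2\delta=r$. By the claim, $T_2=X$, so $\phi_r(X)>4$. By Lemma 1, $X$ contains disjoint sets reaching the three values $t_p$, with an item to spare. This gives $c(T_2)>c(T_1)$, which is impossible.

So $T_1=\{i,j\}$ with $j$ large. Then $t_i=d-a_j<r$, and the claim gives (4). We have $c_i=1-c_j>1/4$. In the first case of (4), $X$ contains a set reaching $t_i$, and in the second it contains two disjoint ones. In both cases there is an item to spare, so $2c_i<1$.

Finally, suppose that $a_i\le d/2=\delta+r/2$. Then $t_i<r/2$, so minimal sets reaching $t_i$ have $\phi_r$-value at most 1. Also, $f(a_i)\le3/2$. In the first case of (4) we get $\phi_r(X)>5/2$, and $X$ contains three disjoint sets reaching $t_i$. In the second case it contains four. Either way $4c_i\le1$, a contradiction. □

### 3.5 The exceptional item

It remains to deal with the item $i$, which supplies more than half of the demand for less than half of the optimal cost. Let $\mu=c_i$.

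Scaling $a$, $d$ and $\delta$ together does not change a CMI. We rescale these quantities, and $r$, so that $d-a_i=1$. Then $a_i>1$ and $d>2$. Let

$$H=\{h\ne i:a_h\ge1\},\qquad R=\{\ell:a_\ell<1\},\qquad e_h=d-a_h\quad(h\in H).$$

Any set that avoids $i$ and reaches 1 costs at least $1-\mu>1/2$. So an optimal set cannot contain two disjoint sets of this kind. It follows that every optimal set has one of four types, where $h\in H$ and $Y\subseteq R$:

- (a) $\{i,h\}$, with $c_h=1-\mu$;
- (b) $\{i\}\cup Y$, with $Y$ a minimal set reaching 1 and $c(Y)=1-\mu$;
- (c) $\{h\}\cup Y$, with $Y$ a minimal set reaching $e_h$ and $c(Y)\le\mu$, so that $e_h\le a(Y)<1$;
- (d) $Y$.

Let $\tau>0$ be the least element of

$$\{e_h:h\in H,\ c_h=1-\mu\}\ \cup\ \{1-a_\ell:\ell\in R,\ \mu\le c_\ell\le1-2\mu\}.$$

Note that $\tau\le e_j<r$. We use three properties of $\tau$.

- **(P1)** Every subset of $R$ reaching $\tau$ costs at least $\mu$.
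- **(P2)** If $h\in H$ and $c_h=1-\mu$, then $e_h\ge\tau$.
- **(P3)** If $\ell\in R$, $a_\ell\ge\tau$ and $c_\ell\le1-2\mu$, then $a_\ell\le1-\tau$.

Property (P1) is clear if $\tau=e_h$. If $\tau=1-a_\ell$, a set containing $\ell$ costs at least $c_\ell\ge\mu$. A set that avoids $\ell$ and reaches $\tau$ costs at least $1-\mu-c_\ell\ge\mu$. The other two properties follow from (P1) and the definition.

The set $T_2$ is not of type (c). If it were, we would have $\phi_r(Y)>3$, so a proper subset of $Y$ would reach $\tau$, giving $c(Y)>\mu$. Hence $X\subseteq R$. Also, (4) remains true with $\phi_\tau$ in place of $\phi_r$.

We build certificates from three kinds of basic CMI:

- $K$ is the KCI with $S=\{i\}$.
- $A(s)$, for $0<s\le1$, has $S=\emptyset$ and $\delta=d-s$.
- $B(s)$, for $0<s\le1/2$, has $S=\{i\}$, $\delta=1-s$ and $\gamma_i=1$, which is allowed by (3).

Their coefficients are as follows.

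| | $x_i$ | $x_h$, $h\in H$ | $x_\ell$, $\ell\in R$ | Right-hand side |
|---|---|---|---|---|
| $K$ | 0 | 1 | $a_\ell$ | 1 |
| $A(s)$ | 1 | $2-\phi_s(e_h)$ | $\phi_s(a_\ell)$ | 2 |
| $B(s)$ | 1 | at most 3 | $g_s(a_\ell)$ | 3 |

Here $g_s(u)=\phi_s(u)$ for $u\le1-s$, and $g_s(u)=2-(1-u)/s$ for $1-s\le u<1$.

**Lemma 4** *If $\tau\ge1/3$, then $A(1)$ is a certificate.*

**Proof.** Call $\ell\in R$ *big* if $a_\ell>2/3$. We first show the following.

(∗) If $Y\subseteq R$, $c(Y)\le1$ and $a(Y)>8/3$, then $Y$ contains three big items, and its other items weigh less than 1/3 in total.

Let $W\subseteq Y$ be any minimal set reaching 1. Since $Y\setminus W$ cannot reach 1, we have $a(W)>5/3$, so $W$ consists of two big items. A second choice of $W$, avoiding one of them, gives a third big item. If the other items reached 1/3, then $Y$ would contain two disjoint sets reaching 1. This proves (∗).

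On the four types, the left-hand side of $A(1)$ equals $3-\phi_1(e_h)$, $1+a(Y)$, $2+a(Y)-e_h$ and $a(Y)$, respectively. Suppose that it exceeds 8/3. Type (a) is ruled out by (P2). For type (b), $Y$ consists of two big items. For type (c), $Y$ is one big item and $e_h<1/3$. For type (d), $Y$ contains three big items.

First let $\tau\le2/3$, so that big items cost at least $\mu$. For types (b) and (d), some big item costs at most $1-2\mu$, which contradicts (P3). For type (c), we get $c_h=1-\mu$, which contradicts (P2).

Now let $\tau>2/3$. If $T_2=X$, then $a(X)>4\tau>8/3$, and (∗) gives $\phi_\tau(X)<7/2$, contrary to (4). So $X$ is a minimal set reaching 1, with $|X|\ge3$ and $a(X)>4/3$. It therefore has exactly three items, each with weight strictly between 1/3 and 2/3. The cheapest of them, say $u$, costs at most $(1-\mu)/3$.

Any big item reaches 1 together with $u$, and so costs at least $2(1-\mu)/3>1/3$. This rules out types (b) and (d). For type (c), the set $\{h,u\}$ would be feasible and cheaper than the optimum. □

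**Lemma 5** *If $\tau<1/3$, then $\mu\le1/3$.*

**Proof.** Let $m=2$ in the first case of (4), and $m=3$ in the second. Then $\phi_\tau(X)>2m-2$ and $a(X)\ge m-1$. By (P1), it suffices to find $m$ disjoint subsets of $X$ reaching $\tau$. If some item of $X$ reaches $\tau$, Lemma 1 gives $m-1$ more subsets among the other items. Otherwise, $\phi_\tau(X)=a(X)/\tau>3(m-1)\ge2m-1$, and Lemma 1 gives all $m$. □

**Lemma 6** *If $\tau<1/3$ and $\mu=1/3$, then $B(\tau)+A(s)+2A(1)$ is a certificate, where $s=\tau/(1-2\tau)$.*

**Proof.** Note that $\tau<s<1$. The function $\psi=\phi_s+2\phi_1$ is non-decreasing and at most 3, and $\psi(u)=u/\tau$ for $u\le\tau$. The combination is $\alpha^Tx\ge9$, where

$$\alpha_i=4,\qquad\alpha_h\le9-\psi(e_h)\ \ (h\in H),\qquad\alpha_\ell=g_\tau(a_\ell)+\psi(a_\ell)\ \ (\ell\in R).$$

Call an item *light* if $a_\ell<\tau$. For the other items, let $w_\ell=2$ if $\ell\in H$, and $w_\ell=1$ otherwise. These items satisfy $c_\ell\ge w_\ell/3$ and $\alpha_\ell\le4w_\ell+1$. By (P2) and (P3), they satisfy $\alpha_\ell\le4w_\ell$ whenever $c_\ell=w_\ell/3$.

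Let $T$ be optimal, let $L$ be its set of light items, and let $m=3-w(T\setminus L)$. Then $0\le c(L)\le m/3$ and $\alpha(L)=2\phi_\tau(L)$.

If $c(L)=m/3$, then $c_\ell=w_\ell/3$ throughout $T\setminus L$, so $\alpha(T\setminus L)\le4(3-m)$. Part 2 of Lemma 1 and (P1) give $\phi_\tau(L)\le2m$.

If $c(L)<m/3$, then $m\ge1$ and $|T\setminus L|\le2$, so $\alpha(T\setminus L)\le4(3-m)+2$. Part 3 of Lemma 1 and (P1) give $\phi_\tau(L)<2m-1$.

In both cases, $\alpha(T)\le12$. □

**Lemma 7** *If $\tau<1/3$ and $\mu<1/3$, then $K+A(1)$ or some $B(s)$ is a certificate.*

**Proof.** Type (d) does not occur. Indeed, such a set $Y$ has $a(Y)>2$. List its items, and split it into three parts: the item at which the running weight first exceeds $a(Y)/2$, the earlier items, and the later items. No part weighs more than $a(Y)/2$, so any two parts together reach 1. Hence $2c(Y)\ge3(1-\mu)>2$.

For type (c) with $|Y|\ge2$, (P1) shows that no proper subset of $Y$ reaches $\tau$. So each item of $Y$ weighs less than $\tau$, and $a(Y)<2\tau<2/3$.

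Let $\omega<1$ be the largest of the following numbers, or 0 if there are none:

- $a(Y)-1$, for optimal sets of type (b) with $|Y|=2$;
- $a(Y)$, for optimal sets of type (c) with $|Y|=1$.

Both candidate inequalities have right-hand side 3, and both have left-hand side at most 4 on type (a). We must show the same for types (b) and (c).

*Case 1: $\omega\le1/2$.* We use $K+A(1)$. For type (b), the value is $1+2a(Y)$. We have $a(Y)\le3/2$, by the definition of $\omega$ if $|Y|=2$ and by minimality otherwise.

For type (c), the value is $3-e_h+2a(Y)$. This is at most 4 if $|Y|=1$. If $|Y|\ge2$, then $e_h>a(Y)/2$, so the value is less than $3+\frac32a(Y)<4$.

*Case 2: $\omega>1/2$.* We use $B(s)$ with $s=1-\omega$. The optimal set attaining $\omega$ is either

- (I) $\{i,p,q\}$, with $(1-a_p)+(1-a_q)=s$ and $c_p\le c_q$; or
- (II) $\{h,p\}$, with $1-a_p=s$ and $c_p\le\mu$.

In both cases $a_p\ge1-s>\tau$ and $c_p\le(1-\mu)/2$. So a subset of $R\setminus\{p\}$ reaching $s$ costs at least $1-\mu-c_p>\mu$.

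For type (c), we need $g_s(Y)\le1$. If $|Y|=1$, this follows from $a(Y)\le1-s$. If $|Y|\ge2$, then $p\notin Y$, so $a(Y)<s$ and $g_s(Y)<1$.

For type (b), we need $g_s(Y)\le3$. If $|Y|=2$, this is clear unless both weights exceed $1-s$. In that event, $g_s(Y)=4-(2-a(Y))/s\le3$, since $a(Y)-1\le\omega$.

Next let $|Y|\ge3$, and suppose that some item of $Y$ has weight $1-e$ with $e\le s$. The other items weigh less than $2e$ in total, so $g_s(Y)<(2-e/s)+2e/s\le3$.

Finally, let all weights in $Y$ be less than $1-s$. Then $Y$ avoids $p$ (and $q$), and $g_s(Y)=\phi_s(Y)$. Suppose that $\phi_s(Y)>3$, and apply Lemma 1. In case (I), $Y$ contains disjoint sets reaching $1-a_p$ and $1-a_q$, with an item to spare. These cost at least $c_q$ and $c_p$, respectively, so $c(Y)>1-\mu$. In case (II), $Y$ contains two disjoint sets reaching $s$, so $c(Y)\ge2(1-2\mu)>1-\mu$. Both conclusions contradict $c(Y)=1-\mu$. □

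Lemmas 4 to 7 cover all cases. This proves Proposition 2, and with it Theorem 1.

### 3.6 Tightness

The lower bound uses two item weights whose sum just misses the demand, and whose ratio is not a simple fraction. We state the key step so that it also serves in Section 4.

**Lemma 8** *Let $M\ge3$ be an integer and let $\sigma\in\{1,-1\}$. Let $A=M^2A'$ and $B=M^2B'$, where $A'$ and $B'\ge M$ are coprime positive integers. For every split, some $y\in[0,1]^4$ avoiding it is such that $u=y_1+y_2$ and $v=y_3+y_4$ satisfy*

$$|u-1|\le1/M,\qquad|v-1|\le1/M,\qquad\sigma\big(A(u-1)+B(v-1)\big)\ge1. \tag{5}$$

**Proof.** Let $t=1+\sigma/M$. The pairs $(1,t)$, $(t,1)$ and $(t,t)$ satisfy (5). If $\pi_1\ne\pi_2$, take $v=t$ and a suitable $(y_1,y_2)\in\{(1,0),(0,1)\}$. The case $\pi_3\ne\pi_4$ is similar. So assume that $\pi^Ty=pu+qv$, with $(p,q)\ne(0,0)$.

If $|p|\ge M$ or $|q|\ge M$, two of the three pairs have $\pi$-values differing by at least 1. Otherwise, $(p,q)$ is not a multiple of $(A',B')$, so $|Aq-Bp|\ge M^2$. Then one of the pairs $(1,1)\pm(q,-p)/M^2$ satisfies (5), and its $\pi$-value is the integer $p+q$. □

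**Theorem 2** *For minimisation, the basic CMIs have gap exactly 4/3. So does the larger family of all capped split cuts with non-negative coefficients.*

**Proof.** By Theorem 1, we only need a lower bound for the larger family. Take $M$ items of weight $A=M^2$ and cost 1, and $M$ items of weight $B=M^3$ and cost 2. Let $d=A+B+1$. No set of cost at most 3 is feasible.

Let $\alpha^Tx\ge\beta$ be a split cut with $\alpha\ge0$ and $\beta>0$. Let $\alpha_A$ and $\alpha_B$ be the second smallest coefficients in the two groups. Apply Lemma 8, with $\sigma=1$, to the two items of each group with the smallest coefficients. This gives $(1+1/M)(\alpha_A+\alpha_B)\ge\beta$, which remains true after capping.

Hence the point with all components equal to $(1+1/M)/(M-1)$ satisfies every capped cut, and the knapsack constraint. Its cost is $3(M+1)/(M-1)$, which tends to 3. □

## 4 The Maximum Knapsack Problem

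Maximisation turns out to be easier. We work with $z_\ell=1-x_\ell$, and recall that $a_\ell\le b$ for all $\ell$. Writing $C=N\setminus S$, so that $d^-=a(C)-b$, an MIR-lifted KCI becomes

$$\sum_{\ell\in C}\min\{a_\ell,d^-\}(1-z_\ell)\ge d^-+d^-\sum_{\ell\notin C}\gamma_\ell z_\ell, \tag{6}$$

where (3) applies with $\delta=\max_{\ell\in C}a_\ell$ and $r=d^-$. The proof below uses the familiar separation of high-profit and low-profit items. Its inequality (7) is closely related to the weight inequalities of Weismantel [18].

**Theorem 3** *For maximisation, the MIR-lifted KCIs have gap exactly 3/2. So does the family of all capped split cuts with non-negative coefficients.*

**Proof.** Scale the optimum to 1, and let $z$ satisfy the LP relaxation and all inequalities (6). Let $E$ contain the items with $c_\ell>1/2$. No two of them fit together. If there are at least two, the heaviest weighs more than $b/2$, and we add to $E$ all items that are at least as heavy. It remains true that no two items of $E$ fit together.

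We have $z(E)\le1$. For $|E|\ge2$, this follows from (6) and (3), with $C$ consisting of the two lightest items of $E$.

Next, we claim that every $Q\subseteq N\setminus E$ satisfies

$$\sum_{\ell\in Q}a_\ell z_\ell\le(1-z(E))\min\{a(Q),b\}+\sum_{h\in E}z_h\min\{a(Q),b-a_h\}. \tag{7}$$

If $a(Q)\ge b$, this follows from $a^Tz\le b$. Otherwise, (7) states that

$$\sum_{\ell\in Q}a_\ell(1-z_\ell)\ge\sum_{h\in E}(a(Q)+a_h-b)^+z_h.$$

This is trivial unless a heaviest item $j$ of $E$ has $a(Q)+a_j>b$. In that case it follows from (6) with $C=Q\cup\{j\}$. Indeed, $d^-=a(Q)+a_j-b<a_j$. If $E$ has another item $h$, then $\delta=a_j$, and (3) gives $d^-\gamma_h=(a(Q)+a_h-b)^+$.

Sort $N\setminus E$ by non-increasing $c_\ell/a_\ell$, and let $Q_t$ consist of the first $t$ items. There are $\lambda_t\ge0$ such that $c_\ell=a_\ell\sum_{t:\ell\in Q_t}\lambda_t$ for $\ell\notin E$. The greedy fractional packing of these items into capacity $s$ has profit $U(s)=\sum_t\lambda_t\min\{a(Q_t),s\}$. Summing (7) with these multipliers gives

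$$c^Tz\le(1-z(E))\,U(b)+\sum_{h\in E}z_h\big(c_h+U(b-a_h)\big).$$

Dropping the fractional item from a greedy packing loses at most 1/2. So $U(b)\le3/2$ and $c_h+U(b-a_h)\le3/2$, and hence $c^Tz\le3/2$.

For the lower bound, take $M$ items of weight $A=M^3$ and profit 1, and $M$ items of weight $B=M^3+M^2$ and profit 2. Let $b=A+B-1$, so that the optimum is 2. Let $z^*_\ell=1/(M+2)$ for all $\ell$. The profit of $z^*$ tends to 3.

Let $\alpha^Tz\le\bar\beta$ be a split cut with $\alpha\ge0$, and let $\alpha_A$ and $\alpha_B$ be the second largest coefficients in the two groups. Lemma 8 with $\sigma=-1$ gives $(1-1/M)(\alpha_A+\alpha_B)\le\bar\beta$. No coefficient exceeds $\bar\beta$, since each item fits alone. Thus $\alpha(N)\le(M+2)\bar\beta$, and $z^*$ satisfies the cut.

Now write the cut as $\alpha^Tx\ge\beta$, and suppose that capping changes some $\alpha_\ell$. Since $N\setminus\{\ell\}$ is feasible, the capped coefficients sum to at least $2\beta$. As $1-z^*_\ell\ge1/2$ for all $\ell$, the capped cut is satisfied too. □

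Letchford and Souli [15] asked how lifted KCIs compare with lifted cover inequalities. For cover inequalities lifted upwards with non-negative coefficients, as in [2, 19], the next example gives a worst-case answer: their gap is 2, no better than that of the LP relaxation.

**Example 2:** Take $M^2$ items of weight 1 and profit $1/M^2$, and one item of weight $M^3$ and profit 1. Let $b=M^3+M$. The optimum is $1+1/M$. Every cover consists of the heavy item and at least $M+1$ others. Since all of the light items fit together, every lifting coefficient is zero. Give the heavy item the value $1-1/M$ and the others the value $M/(M+1)$. This point satisfies the knapsack constraint and all cover inequalities, and its profit tends to 2. □

## 5 Concluding Remarks

For the minimum knapsack problem, the KCIs and the MIR inequalities each have gap 2, even when used together. Applying the capping step of the former to the latter gives exactly 4/3. By Theorem 2, a better constant requires more than capping the non-negative split cuts of the knapsack constraint.

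We have not addressed separation. The proof suggests that heuristics could concentrate on right-hand sides of at most 3, with at most one lifted variable. It would also be good to know whether the constant 4/3 extends to single-node flow sets, and what the gap of lifted cover inequalities is when down-lifting is allowed.
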